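\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\OPT}{OPT}

\title{Polynomial inapproximability of nearly saturated\\ G, A and E-optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact experimental design chooses $n=d+r$ runs, with repetitions allowed, from a finite list of vectors in $\bbQ^d$. When the surplus $r$ is small, the known efficient algorithms for the G, A and E criteria lose a factor polynomial in $d$, while the known hardness factors are at most constant. We prove that a polynomial loss is unavoidable unless $\mathrm{P}=\mathrm{NP}$. For an absolute constant $c>0$ and $r+1\le cd$, G-optimal design is NP-hard to approximate within $cn/(r+1)$, so the exchange algorithm is optimal up to a constant factor. For polynomially bounded $n$ and any fixed $0<\varepsilon<1$, A and E-optimal design are NP-hard to approximate within $(n-\varepsilon d)/(r+1)$. For the A criterion, this matches the guarantee $n/(r+1)$ of randomized rounding, including its leading constant. Under randomized reductions and for $r+1\le cd$, we obtain the factor $c\min\{d,n^2/(r+1)^2\}$ for the E criterion, which is optimal up to a constant when $r+1\ge\sqrt d$. In particular, for saturated designs ($n=d$), the best polynomial-time ratio is $\Theta(d)$ for G and $(1+o(1))d$ for A, unless $\mathrm{P}=\mathrm{NP}$.
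\end{abstract}

\section{Introduction}
\label{sec:intro}

In linear regression, the accuracy of least squares depends on where the measurements are taken. Experimental design chooses them from a pool of candidates so as to make the covariance of the estimator small \cite{fedorov,pukelsheim}. The A criterion measures this covariance by its trace, the E criterion by its largest eigenvalue, and the G criterion by the largest variance of a prediction on the pool. The last one is also the basis of exploration strategies for linear bandits \cite{soare}.

These problems are NP-hard \cite{welch,civril,nst}, and a standard approach is to solve a convex relaxation, whose solution is a distribution on the pool. Rizk, Colin, Thomas and Draief \cite{rizk} analyzed independent sampling from this distribution for the E and G criteria, and showed that it approaches the optimum as the number $n$ of runs grows. Independent sampling may need order $d\log d$ runs merely to span $\bbR^d$, but more careful methods work with smaller budgets \cite{allenzhu}, down to $n=d$. Write $r=n-d$. Reweighting the sample by its determinant gives the ratio $n/(r+1)$ for A \cite{nst}. Derandomizing it through expected characteristic polynomials gives $O(n^2/(r+1)^2)$ for E \cite{lwz}. The exchange algorithm gives $n/(r+1)$ for G \cite{fedorov,madan,bhaskara}.

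All these ratios deteriorate when experiments are scarce, which is when their choice matters most. They are also all measured against the relaxation. Could an algorithm that competes directly with the best exact design do much better? The known lower bounds leave ample room for this. At $n=d$, Nikolov, Singh and Tantipongpipat \cite{nst} proved hardness within some constant larger than one for A, and \c{C}ivril and Magdon-Ismail \cite{civril} gave constant-factor hardness for related singular value criteria. Bansal and Xu \cite{bansalxu} recently obtained very strong inapproximability for A and E under partition constraints, a setting in which the above algorithms do not apply. Without such constraints, we know of no earlier hardness factor growing with $d$ for any of the three criteria.

This paper shows that no such algorithm exists, under standard complexity assumptions. We match the ratio for G up to a constant factor, the ratio for A including its leading constant, and the ratio for E up to a constant factor when $r+1\ge\sqrt d$. For E with a smaller surplus we obtain hardness of order $d$, and a gap remains. Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the results and describes the two reductions behind them. Section~\ref{sec:bandits} gives a consequence for linear bandits. The proofs are in the appendices.

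\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and notations}

Vectors and matrices are written in bold. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Entries are written $[\mb x]_i$ and $[\mb X]_{ij}$. We write $\mb X\preceq\mb Y$ when $\mb Y-\mb X$ is positive semi-definite. Rational numbers are encoded in binary, while dimensions and numbers of runs are encoded in unary.

\subsection{Experimental design for linear regression}

Let $\cX=(\mb x_1,\dots,\mb x_K)$ be a list of rational vectors spanning $\bbR^d$, called experiments. A \emph{design} with $n$ runs is a sequence of indices $k_1,\dots,k_n$, possibly with repetitions. Its information matrix is $\mb S=\sum_{t=1}^n\mb x_{k_t}\mb x_{k_t}^\top$. With independent noise of unit variance, the least squares estimator has covariance $\mb S^{-1}$. We consider three criteria:
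\begin{itemize}
\item \emph{G}-\textbf{optimality}: $f_G(\mb S^{-1})=\max_k\mb x_k^\top\mb S^{-1}\mb x_k$;
\item \emph{A}-\textbf{optimality}: $f_A(\mb S^{-1})=\trace\mb S^{-1}$;
\item \emph{E}-\textbf{optimality}: $f_E(\mb S^{-1})=\|\mb S^{-1}\|$.
\end{itemize}
A singular design has value $+\infty$. The smallest value of a criterion $f$ over designs with $n$ runs is $\OPT_f(\cX,n)$. We call $\mb x^\top\mb S^{-1}\mb x$ the \emph{variance} of $\mb x$.

A \emph{budget} is an integer function $n=n(d)\ge d$ that is bounded by a polynomial and computable in time polynomial in $d$. Its \emph{surplus} is $r=n-d$. Conditions on a budget need only hold for large $d$. For a given budget, a criterion is \emph{NP-hard to approximate within} $\alpha=\alpha(d)$ if it is NP-hard, given $\cX$ and a rational $t$, to distinguish $\OPT_f(\cX,n)\le t$ from $\OPT_f(\cX,n)>\alpha t$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can then find a design within a factor $\alpha$ of the optimum.

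Up to an arbitrarily small relative error, the following ratios are achievable in polynomial time:
\begin{equation}
\label{eq:known}
\alpha_G=\alpha_A=\frac{n}{r+1},\qquad
\alpha_E=\Big(1-\sqrt{\tfrac{d-1}{n}}\Big)^{-2}\le\frac{4n^2}{(r+1)^2}.
\end{equation}
For A and E, see \cite[Theorem 1.5]{nst} and \cite[Theorems 1.1 and 1.3]{lwz}. The classical argument for G is recalled in Appendix~\ref{app:exchange}.

\section{Complexity analysis}
\label{sec:main}

We begin with the G criterion.

\begin{theorem}
\label{thm:G}
There is an absolute constant $c>0$ such that, for every budget with $r+1\le cd$, G-optimal design is NP-hard to approximate within
\[
c\,\frac{n}{r+1}.
\]
More precisely, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some design with only $d$ runs has value at most $25$;
\item every design with $n$ runs has value larger than $25\,cn/(r+1)$.
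\end{enumerate}
This holds for lists of at most $2d$ integer vectors with entries bounded by $d^{3/2}$ in absolute value.
\end{theorem}

When $r+1>cd$, the ratio $\alpha_G$ is itself bounded by a constant. The theorem thus covers the whole range in which $\alpha_G$ is large.

The difficulty with G is that every vector whose variance is measured is also available as an experiment. Moreover, the criterion is invariant under invertible linear maps, so rescaling a direction cannot amplify a gap. Our reduction specifies the experiments through their linear relations. The unused experiments essentially form a spanning tree of a graph built from a Boolean formula. Each violated clause forces a local defect in this tree. All defects contribute with the same sign to a certain trace, so they cannot cancel, and additional runs only cause a perturbation of small rank. The proof is in Appendix~\ref{app:G}.

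For the A criterion we also obtain the leading constant.

\begin{theorem}
\label{thm:A}
Let $0<\varepsilon<1$ be fixed. For every budget, A-optimal design and E-optimal design are NP-hard to approximate within
\[
\frac{n-\varepsilon d}{r+1}.
\]
In particular, for $n=d$ they are NP-hard to approximate within $(1-\varepsilon)d$.
\end{theorem}

The square in the guarantee for E is also necessary, as soon as the surplus is of order at least $\sqrt d$.

\begin{theorem}
\label{thm:E}
There is an absolute constant $c>0$ such that, for every budget with $r+1\le cd$, no randomized polynomial-time algorithm approximates E-optimal design within
\[
c\,\min\Big\{d,\ \frac{n^2}{(r+1)^2}\Big\}
\]
with probability at least $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\subsection{A general approach for the A and E criteria}

The last two theorems come from a single statement. It turns the benefit of additional runs on any given instance into a hardness factor.

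\begin{definition}[Cover instance]
A cover instance consists of a finite set $U$, a family of non-empty subsets of $U$, and integers $1\le s<d_1$. It is \emph{positive} if $s$ of the subsets partition $U$. It is \emph{negative} if no collection of fewer than $d_1$ subsets covers $U$.
\end{definition}

\begin{theorem}
\label{thm:transfer}
Let $f\in\{f_A,f_E\}$. Suppose that we are given a cover instance, integers $d_0\ge1$ and $r\ge0$, and a rational $\zeta>0$. Put $d=d_0+d_1$ and $n=d+r$. Suppose that we are also given a list $\cY$ of $n-s$ rational vectors spanning $\bbR^{d_0}$, and let $\mb Y$ be the matrix with these vectors as rows. One can construct in polynomial time a list $\cX$ in $\bbQ^d$ such that
\[
\begin{array}{ll}
\OPT_f(\cX,n)\le f\big((\mb Y^\top\mb Y)^{-1}\big)+\zeta&\text{if the cover instance is positive,}\\[0.4em]
\OPT_f(\cX,n)\ge\OPT_f(\cY,d_0+r)&\text{if it is negative.}
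\end{array}
\]
\end{theorem}

The construction adds $d_1$ nuisance parameters, one combination of which is confounded with a parameter of interest. Removing this confounding takes $s$ runs in the positive case and $d_1$ runs in the negative case. Only the remaining runs can be spent on $\cY$. Theorem~\ref{thm:A} follows by taking $d_0=1$, and Theorem~\ref{thm:E} by taking $\cY$ Gaussian. The details are in Appendix~\ref{app:AE}.

\begin{remark}
Unlike those of Theorem~\ref{thm:G}, these instances are very ill-conditioned, although their entries have polynomial bit length. In all our reductions the good design can be chosen without repetitions, so the lower bounds also hold when repetitions are forbidden.
\end{remark}

\section{Application to best arm identification}
\label{sec:bandits}

To identify the best arm of a linear bandit, one must estimate differences of rewards. A static allocation of $n$ pulls is therefore judged by the criterion
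\[
f_{\mathrm{diff}}(\mb S^{-1})=\max_{\mb x,\mb x'\in\cX}(\mb x-\mb x')^\top\mb S^{-1}(\mb x-\mb x'),
\]
for which $f_G$ serves as a surrogate in \cite{soare,rizk}. Returning to the original criterion does not make the problem easier.

\begin{corollary}
With the constant $c$ of Theorem~\ref{thm:G} and for every budget with $r+1\le cd$, the criterion $f_{\mathrm{diff}}$ is NP-hard to approximate within $cn/(r+1)$.
\end{corollary}
\begin{proof}
Add $-\mb x$ to the list for each $\mb x\in\cX$. The possible information matrices are unchanged. The triangle inequality gives $f_{\mathrm{diff}}\le4f_G$, and the pairs $(\mb x,-\mb x)$ give equality.
\end{proof}

\section{Conclusion}

With few runs, the polynomial losses of exchange and of randomized rounding reflect a computational barrier. Their guarantees are optimal up to a constant for G, asymptotically optimal for A, and optimal up to a constant for E when $r+1\ge\sqrt d$, under the complexity assumptions stated above. We have not determined the leading constant for G. For saturated E-optimal design, the best ratio lies between the orders $d$ and $d^2$. The same gap is left open in \cite{lwz} for the integrality gap of the relaxation, and Theorem~\ref{thm:transfer} offers a way to turn better examples into stronger hardness.

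\appendix

\section{Hardness of G-optimal design}
\label{app:G}

\subsection{Additional notations}

Let $V$ be a finite set. We call $\varphi\in\bbR^V$ a \emph{potential}. Let $\ell_1,\dots,\ell_K$ be rational linear forms spanning the dual of $\bbR^V$, and let $d=K-|V|$. The \emph{experiments associated to these forms} are the columns $\mb x_1,\dots,\mb x_K$ of a rational $d\times K$ matrix of rank $d$ such that
\begin{equation}
\label{eq:relations}
\sum_{k=1}^Kc_k\mb x_k=\mb 0
\quad\Longleftrightarrow\quad
\text{there is a potential }\varphi\text{ with }c_k=\ell_k(\varphi)\text{ for all }k.
\end{equation}
They are unique up to an invertible linear map, which does not affect $f_G$. This is the usual duality of linear matroids.

\subsection{Useful lemmas}

Adding runs to a design can only decrease $\mb S^{-1}$ in the order $\preceq$. We will also use the standard formula for the solution of least norm: for a non-singular design,
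\begin{equation}
\label{eq:variance}
\mb x^\top\mb S^{-1}\mb x=\min\Big\{\sum_{t=1}^nc_t^2\ :\ \sum_{t=1}^nc_t\mb x_{k_t}=\mb x\Big\}.
\end{equation}

\begin{lemma}
\label{lem:dual}
Let $O\subseteq\{1,\dots,K\}$. The experiments outside $O$ span $\bbR^d$ if and only if the forms $(\ell_k)_{k\in O}$ are linearly independent. If these forms are a basis, with dual basis $(\varphi^k)_{k\in O}$, then the experiments outside $O$ are a basis of $\bbR^d$. In the design running each of them once, their variances equal $1$, and the variance of $\mb x_k$ for $k\in O$ is $\sum_{j\notin O}\ell_j(\varphi^k)^2$.
\end{lemma}
\begin{proof}
The experiments outside $O$ span $\bbR^d$ if and only if each $\mb x_k$ with $k\in O$ is a combination of them. By \eqref{eq:relations}, this means that for each $k\in O$ some potential satisfies $\ell_k(\varphi)=1$ and $\ell_j(\varphi)=0$ for $j\in O\setminus\{k\}$. This is linear independence. If $|O|=|V|$, exactly $d$ experiments remain, and $\mb x_k=-\sum_{j\notin O}\ell_j(\varphi^k)\mb x_j$ is the unique representation of $\mb x_k$. We conclude with \eqref{eq:variance}.
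\end{proof}

We reduce from the following version of satisfiability.

\begin{theorem}[Feige \cite{feige}]
\label{thm:feige}
Consider CNF formulas in which each clause contains exactly three distinct variables and each variable occurs in exactly five clauses. For some rational $0<\gamma<1$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.
\end{theorem}

We call formulas of the second kind \emph{far from satisfiable}, and we put $\beta=\gamma/60$.

\subsection{The construction}

Take such a formula with $m$ clauses and $v=3m/5$ variables. Let $p$ be an even integer, and let $q\ge2$ and $d$ be integers, such that
\begin{equation}
\label{eq:params}
\frac{pq^2}{4}\le m\le\frac{pq^2}{2},\qquad d\ge4pq^2.
\end{equation}

\paragraph{The graph.}
We adapt the classical encoding of satisfiability by disjoint paths \cite{lynch}. The node set $V$ consists of $p$ \emph{terminals} $h_1,\dots,h_p$, one \emph{sink} $s_a$ for each variable or clause $a$, and one node for each of the $3m$ \emph{occurrences} of a variable in a clause. Give each variable $a$ an index $i(a)\le p/2$ and each clause $a$ an index $p/2<i(a)\le p$, so that each index is used at most $q^2$ times. This is possible by \eqref{eq:params}. The edges are the following.
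\begin{itemize}
\item For each variable $a$, two paths join $h_{i(a)}$ to $s_a$. The interior nodes of the first are the positive occurrences of $a$, and those of the second are its negative occurrences. A path with no interior node is a single edge.
\item For each clause $a$, each of its three occurrences is joined to $h_{i(a)}$ and to $s_a$.
\end{itemize}
There are $p+v+4m$ nodes and $7v+6m$ edges. Nodes other than terminals have degree at most $4$.

\paragraph{The forms.}
We use four kinds of forms on $\bbR^V$:
\begin{itemize}
\item for each edge $uu'$, oriented arbitrarily, the form $\varphi(u)-\varphi(u')$;
\item for each $i\le p$, the \emph{anchor} $q\,\varphi(h_i)$;
\item for each $i\le p$, $q^2$ identical copies of the \emph{check}
\[
z_i(\varphi)=\frac1q\sum_{a:\,i(a)=i}\big(\varphi(h_i)-\varphi(s_a)\big);
\]
\item as many zero forms as are needed to have $K-|V|=d$.
\end{itemize}
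The last step is possible, because before it we have $K-|V|=6v+2m+pq^2<4pq^2\le d$.

Add a \emph{root}, whose potential is always $0$, and regard the $i$-th anchor as an edge from the root to $h_i$. The resulting graph is connected. A set of its edges, anchors included, gives independent forms exactly when it is a forest, and a basis of forms exactly when it is a spanning tree. In particular, the forms span the dual of $\bbR^V$. Let $\cX$ be the list of associated experiments.

For a spanning tree, the dual potential of an ordinary edge is, up to sign, the indicator of the subtree below that edge. For an anchor, it is this indicator divided by $q$.

\subsection{Satisfiable formulas}

\begin{lemma}
\label{lem:complete}
If the formula is satisfiable, some design with $d$ runs has $f_G\le25$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. Build a spanning tree from all the anchors and the following edges:
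\begin{itemize}
\item for each variable, its first path if the variable is false, and its second path otherwise;
\item for each true occurrence, its edge to the terminal of its clause;
\item for each clause, one edge from its sink to a true occurrence.
\end{itemize}
The paths of the first item contain exactly the false occurrences, so this is indeed a spanning tree. Run once each experiment whose form is not in the tree. By Lemma~\ref{lem:dual}, it remains to bound the variances of the experiments in the tree.

Below an ordinary tree edge there are at most six nodes, none of which is a terminal and at most one of which is a sink. At most $24$ edge forms are non-zero on the dual potential, and they equal $\pm1$. The checks contribute at most $q^2\cdot q^{-2}=1$. The variance is at most $25$.

Now consider the $i$-th anchor. Every sink $s_a$ lies below $h_{i(a)}$, so all checks vanish on the dual potential. The number of ordinary edges touching the subtree of $h_i$ is at most $7+10=17$ for each variable with index $i$, or at most $6+6=12$ for each clause with index $i$. Each of these edges contributes at most $q^{-2}$. The variance is at most $17$.
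\end{proof}

\subsection{Formulas far from satisfiable}

Given any spanning tree, define the \emph{cell} $C_i$ as the set of nodes for which $h_i$ is the first terminal on the tree path to the root, with $h_i\in C_i$. The root is adjacent only to terminals, so the cells partition $V$. Each cell is connected and contains exactly one terminal. A sink $s_a$ is \emph{misplaced} if $s_a\notin C_{i(a)}$.

\begin{lemma}
\label{lem:misplaced}
If the formula is far from satisfiable, every spanning tree has at least $\beta pq^2$ misplaced sinks.
\end{lemma}
\begin{proof}
Let $b$ be the number of misplaced sinks. Call a variable \emph{clean} if neither its own sink nor the sink of any of its five clauses is misplaced. At most $3b$ variables are not clean.

Let $a$ be a clean variable. The cell $C_{i(a)}$ contains a simple path from $s_a$ to $h_{i(a)}$. The only edges leaving the two paths of $a$, other than at $h_{i(a)}$, lead to the sinks and terminals of its clauses. These nodes lie in cells of index larger than $p/2$. Hence $C_{i(a)}$ contains one of the two paths of $a$. Choose such a path. Set $a$ to false if it is the first path, and to true otherwise. All false occurrences of $a$ then lie in $C_{i(a)}$. Set the other variables arbitrarily.

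Consider a clause $a'$ whose three variables are clean. Its sink lies in the connected set $C_{i(a')}$, which also contains $h_{i(a')}$. So one of the three occurrences adjacent to the sink lies in $C_{i(a')}$. As $i(a')>p/2$, this occurrence is true.

Every violated clause thus contains a variable that is not clean, so $\gamma m\le15b$. By \eqref{eq:params}, $b\ge\gamma pq^2/60$.
\end{proof}

The next lemma is the main step. It applies to arbitrary designs, with repetitions.

\begin{lemma}
\label{lem:sound}
Suppose that the formula is far from satisfiable and that $p\ge16r/\beta^2$. Then every design with $d+r$ runs has $f_G\ge\beta^2q^2/4$.
\end{lemma}
\begin{proof}
Let $g$ be the value of the design. We may assume that $g<q^2-1$, since $q^2-1\ge\beta^2q^2/4$. In particular, the design is non-singular.

\emph{Step 1: reduction to a spanning tree.}
The design uses at least $d$ distinct indices, so at most $r$ indices are used more than once. By Lemma~\ref{lem:dual}, the forms with unused indices are independent. Thus no zero form is unused, and at most one copy of each check is unused.

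Suppose that a copy $k$ of $z_i$ is unused. By \eqref{eq:relations}, every representation of $\mb x_k$ by the runs has total coefficient $-1$ on each of the other $q^2-1$ copies of $z_i$. If each of these were run only once, \eqref{eq:variance} would give $g\ge q^2-1$. So one of them is repeated. It follows that at most $r$ copies of checks are unused in total.

Add these to the design, and let $\mb S$ denote the new information matrix. There are now at most $d+2r$ runs, and all variances are still at most $g$. The unused indices form a forest, which we extend to a spanning tree. Let $\mb B$ be the invertible $d\times d$ matrix whose columns are the experiments outside this tree. All of them are in the design, so
\begin{equation}
\label{eq:lowrank}
\mb B\mb B^\top\preceq\mb S,\qquad\operatorname{rank}(\mb S-\mb B\mb B^\top)\le2r.
\end{equation}

\emph{Step 2: one relation for each cell.}
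Let $C_1,\dots,C_p$ be the cells of the tree, and let $\varphi_j$ be the indicator of $C_j$ divided by $q$. Let $e_i$ be the index of the tree edge joining $h_i$ to its parent. Every other tree edge lies inside a cell, so its form vanishes on all the $\varphi_j$. Define two $p\times p$ matrices by
\[
[\mb U]_{ij}=\ell_{e_i}(\varphi_j),\qquad[\mb Z]_{ij}=z_i(\varphi_j).
\]
If $e_i$ is an anchor, row $i$ of $\mb U$ has a single non-zero entry, equal to $1$. Otherwise it has two non-zero entries, equal to $\pm1/q$. Next, $q^2[\mb Z]_{ii}$ is the number of misplaced sinks with index $i$, so $[\mb Z]_{ii}\in[0,1]$. The other entries of row $i$ of $\mb Z$ are non-positive and sum to $-[\mb Z]_{ii}$. Together with Lemma~\ref{lem:misplaced}, this gives
\begin{equation}
\label{eq:UZ}
\|\mb U\|_F^2\le p,\qquad\|\mb Z\|_F^2\le2p,\qquad\trace\mb Z\ge\beta p.
\end{equation}

Let $\mb X_0$ be the matrix with columns $\mb x_{e_1},\dots,\mb x_{e_p}$. Applying \eqref{eq:relations} to $\varphi_j$ gives $[\mb B^{-1}\mb X_0\mb U]_{kj}=-\ell_k(\varphi_j)$ for every index $k$ outside the tree. Let $\mb R$ be the $p\times d$ matrix with $[\mb R]_{ik}=-1/q$ if $k$ is a copy of $z_i$, and $[\mb R]_{ik}=0$ otherwise. Its rows are orthonormal, and
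\begin{equation}
\label{eq:identity}
\mb R\mb B^{-1}\mb X_0\mb U=q\mb Z.
\end{equation}

\emph{Step 3: the effect of the additional runs.}
Let $\mb T=\mb B^\top\mb S^{-1}\mb X_0$. By \eqref{eq:lowrank}, we have $\mb S^{-1}\mb B\mb B^\top\mb S^{-1}\preceq\mb S^{-1}$. Hence each column of $\mb T$ has squared norm at most $g$, and $\|\mb T\|_F^2\le pg$. Moreover,
\[
\mb B^{-1}\mb X_0-\mb T=\mb B^{-1}(\mb S-\mb B\mb B^\top)\mb S^{-1}\mb X_0
\]
has rank at most $2r$. By \eqref{eq:identity}, the same holds for $q\mb Z-\mb R\mb T\mb U$. Let $\mb\Pi$ be the orthogonal projection onto the range of the latter matrix. Then $q(\mb I-\mb\Pi)\mb Z=(\mb I-\mb\Pi)\mb R\mb T\mb U$. The Cauchy--Schwarz inequality and \eqref{eq:UZ} give
\begin{align*}
\beta p\le\trace\mb Z
&=\trace(\mb\Pi\mb Z)+\frac1q\trace\big((\mb I-\mb\Pi)\mb R\mb T\mb U\big)\\
&\le\sqrt{2r}\,\|\mb Z\|_F+\frac1q\|\mb T\|_F\|\mb U\|_F
\le2\sqrt{rp}+\frac{p\sqrt g}{q}.
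\end{align*}
Since $2\sqrt{rp}\le\beta p/2$, we obtain $\sqrt g\ge\beta q/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Put $c=\beta^4/60000$. Given a formula as in Theorem~\ref{thm:feige} with $m_0$ clauses, take $d=32m_0$. We may assume that $m_0$ is large, so that $r+1\le cd$. Set
\[
p=2\Big\lceil\frac{8(r+1)}{\beta^2}\Big\rceil,\qquad q=\Big\lfloor\sqrt{\frac d{4p}}\Big\rfloor.
\]
Then $16r/\beta^2\le p\le18(r+1)/\beta^2\le d/16$. Consequently $q\ge2$ and $d/16\le pq^2\le d/4$. In particular, $m_0\le pq^2/2$.

Replace the formula by the largest number of copies, on disjoint sets of variables, for which the total number of clauses satisfies $m\le pq^2/2$. Then \eqref{eq:params} holds, and both cases of Theorem~\ref{thm:feige} are preserved. If the formula is satisfiable, Lemma~\ref{lem:complete} gives the first case of the theorem. If it is far from satisfiable, Lemma~\ref{lem:sound} and $n\le2d$ show that every design with $n$ runs has value at least
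\[
\frac{\beta^2q^2}{4}\ge\frac{\beta^2d}{64p}\ge\frac{\beta^4d}{1152\,(r+1)}>25\,c\,\frac n{r+1}.
\]

It remains to bound the size of the instance. We have $K=d+p+v+4m\le2d$. To obtain coordinates, pick any spanning tree and let the experiments outside it be the canonical basis. By the proof of Lemma~\ref{lem:dual}, the coordinates of the other experiments are the numbers $-\ell_j(\varphi^k)$. These are multiples of $q^{-2}$ of absolute value at most $q$. Multiplying all vectors by $q^2$ gives integers bounded by $q^3\le d^{3/2}$.
\end{proof}

\section{Hardness of A and E-optimal design}
\label{app:AE}

\subsection{Useful lemmas}

We use the following consequence of \cite{bglr}. It is stated in this form by Arora, Babai, Stern and Sweedyk \cite{abss}, who applied it to lattices and linear systems.

\begin{theorem}[\cite{bglr,abss}]
\label{thm:cover}
For every fixed integer $C\ge2$, it is NP-hard to distinguish positive from negative cover instances with $d_1=Cs$.
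\end{theorem}

By taking disjoint copies of an instance, we may assume that $s$ exceeds any given constant.

We will map the incidence vectors of the subsets to dimension $d_1$ while preserving small independent sets. The next lemma is the rank extractor of Gabizon and Raz \cite{gabizon}, evaluated at a large integer; see also \cite{lokshtanov}. We identify $U$ with $\{1,\dots,|U|\}$.

\begin{lemma}
\label{lem:trunc}
Let $H=1+d_1!\,|U|^{d_1}$, and let $\mb P$ be the $d_1\times|U|$ matrix with $[\mb P]_{ij}=H^{ij}$. If $\mb A$ is a $|U|\times t$ matrix of rank $t\le d_1$ with entries in $\{0,1\}$, then the first $t$ rows of $\mb P\mb A$ form an invertible matrix.
\end{lemma}
\begin{proof}
To column $l$ of $\mb A$, associate the polynomial $\pi_l(x)=\sum_j[\mb A]_{jl}x^j$. The determinant in question is $D(H)$, where $D(x)=\det\big(\pi_l(x^i)\big)_{i,l\le t}$.

Invertible column operations multiply $D$ by a non-zero constant. As the $\pi_l$ are independent, such operations can make their degrees distinct. By the rearrangement inequality, exactly one term in the expansion of the determinant then has maximal degree. So $D$ is not the zero polynomial.

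The coefficients of $D$ are integers of absolute value at most $t!\,|U|^t<H$. A non-zero integer root must divide the lowest non-zero coefficient, so $D(H)\ne0$.
\end{proof}

\subsection{The general reduction}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\mb a_j\in\mathbb Z^{d_1}$ be the image under $\mb P$ of the incidence vector of the $j$-th subset, and let $\mb b$ be the image of the all-ones vector. Let $L\ge1$ be an integer bounding all the $\|\mb a_j\|$. These objects have polynomial bit length, and they satisfy the following properties.
\begin{itemize}
\item[(P)] If the instance is positive, there is a set $J$ of size $s$ with $\mb b=\sum_{j\in J}\mb a_j$. The vectors $(\mb a_j)_{j\in J}$ and the last $d_1-s$ canonical vectors together span $\bbR^{d_1}$.
\item[(N)] If the instance is negative and $|J|<d_1$, the distance from $\mb b$ to the span of $(\mb a_j)_{j\in J}$ is at least $L^{-d_1}$.
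\end{itemize}
For (P), apply Lemma~\ref{lem:trunc} to the incidence vectors of the partition, which are independent. For (N), some element of $U$ is not covered by $J$, so the all-ones vector is not in the span of the corresponding incidence vectors. Apply the lemma to a basis of this span chosen among them, together with the all-ones vector. It shows that the distance is positive. Its square is a ratio of two Gram determinants of integer vectors, and the denominator is at most $L^{2d_1}$ by Hadamard's inequality.

\emph{Construction.}
The kernel of $\mb Y^\top$ has dimension $n-s-d_0\ge d_1-s$. Compute a rational $(n-s)\times(d_1-s)$ matrix $\mb N$ of full column rank with $\mb Y^\top\mb N=\mb 0$. Let $\mb w_i\in\bbQ^{d_1}$ consist of $s$ zeros followed by row $i$ of $\mb N$, and let $W\ge1$ be an integer bounding all the $\|\mb w_i\|$. Writing $\cY=(\mb y_1,\dots,\mb y_{n-s})$, define vectors of $\bbR^{d_0}\times\bbR^{d_1}$ by
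\[
\mb u_i=\big(\mb y_i,\ [\mb y_i]_1\mb b+\eta\,\mb w_i\big),\qquad
\mb v_j=\big(\mb 0,\ \Lambda\,\mb a_j\big).
\]
The list $\cX$ consists of all these vectors, with their last $d_1$ coordinates multiplied by $\Omega$. (If they do not span $\bbR^d$, the positive case below shows that the instance is not positive. We then output instead a sufficiently small multiple of the canonical basis.)

The positive rationals $\Lambda$, $\eta$ and $\Omega$ are chosen in this order.
\begin{enumerate}
\item Take $\Lambda$ with $s/\Lambda^2\le\zeta/2$.
\item Let $M$ be the value of $f_A$ for some basis contained in $\cY$, so that $M\ge\OPT_f(\cY,d_0+r)$. Take $\eta$ with $\eta^2nW^2L^{2d_1}M\le1$.
\item Take $\Omega$ such that $\trace(\mb S^{-1})/\Omega^2\le\zeta/2$ for every non-singular design with $n$ runs on the unscaled vectors $\mb u_i,\mb v_j$.
\end{enumerate}
For the third choice, let $\Delta$ be a common denominator of these vectors and let $L'$ bound their norms. Then $\det\mb S\ge\Delta^{-2d}$ and $\|\mb S\|\le nL'^2$, so $\trace\mb S^{-1}\le d\,(nL'^2)^{d-1}\Delta^{2d}$. All three parameters can therefore be computed in polynomial time.

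Consider a non-singular design with $n$ runs. Let $\mb S$ be its information matrix on the unscaled vectors, and let $\mb\Sigma$ be the upper left $d_0\times d_0$ block of $\mb S^{-1}$. Scaling leaves this block unchanged and divides the lower right block by $\Omega^2$. The norm of a positive semi-definite matrix is at most the sum of the norms of its two diagonal blocks. For both criteria, the value of the design on $\cX$ thus lies between $f(\mb\Sigma)$ and $f(\mb\Sigma)+\zeta/2$. By \eqref{eq:variance}, $\mb t^\top\mb\Sigma\mb t$ is the least squared norm of a representation of $(\mb t,\mb 0)$ by the unscaled runs.

\emph{Positive instances.}
Run each $\mb u_i$ once, and each $\mb v_j$ with $j\in J$ once, where $J$ is given by (P). This makes $n$ runs. For $\mb t\in\bbR^{d_0}$, put $\mb c=\mb Y(\mb Y^\top\mb Y)^{-1}\mb t$. Then $\mb Y^\top\mb c=\mb t$ and $\mb N^\top\mb c=\mb 0$, so
\begin{equation}
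\label{eq:rep}
\sum_i[\mb c]_i\mb u_i-\frac{[\mb t]_1}{\Lambda}\sum_{j\in J}\mb v_j=(\mb t,\mb 0).
\end{equation}
The span of the runs contains every $(\mb t,\mb 0)$, every $(\mb 0,\mb a_j)$ with $j\in J$, and $(\mb 0,\mb b)$. It therefore contains every $(\mb 0,\mb w_i)$. The $\mb w_i$ span the last $d_1-s$ coordinates, so the design is non-singular by (P). Now \eqref{eq:rep} gives
\[
\mb t^\top\mb\Sigma\mb t\le\mb t^\top(\mb Y^\top\mb Y)^{-1}\mb t+\frac{s}{\Lambda^2}[\mb t]_1^2.
\]
Hence $f(\mb\Sigma)\le f\big((\mb Y^\top\mb Y)^{-1}\big)+\zeta/2$, which proves the first claim.

\emph{Negative instances.}
Consider any non-singular design with $n$ runs. Suppose first that at least $d_1$ runs are of type $\mb v$. Then at most $d_0+r$ runs are of type $\mb u$, and they define a design on $\cY$, with information matrix $\mb S_0$. Every representation of $(\mb t,\mb 0)$ restricts to a representation of $\mb t$ by this smaller design. Thus $\mb S_0$ is invertible and $\mb S_0^{-1}\preceq\mb\Sigma$. It follows that $f(\mb\Sigma)\ge\OPT_f(\cY,d_0+r)$.

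Suppose now that fewer than $d_1$ runs are of type $\mb v$, and let $J$ be the set of their indices. Take any representation of the first canonical vector of $\bbR^d$, with coefficients $c_t$ on the runs $\mb u_{i_t}$. Its first coordinate gives $\sum_tc_t[\mb y_{i_t}]_1=1$. Its last $d_1$ coordinates then show that $\mb b+\eta\sum_tc_t\mb w_{i_t}$ lies in the span of $(\mb a_j)_{j\in J}$. By (N),
\[
L^{-d_1}\le\eta\Big\|\sum_tc_t\mb w_{i_t}\Big\|\le\eta W\sqrt n\,\Big(\sum_tc_t^2\Big)^{1/2}.
\]
By the choice of $\eta$, we obtain $f(\mb\Sigma)\ge[\mb\Sigma]_{11}\ge M\ge\OPT_f(\cY,d_0+r)$.
\end{proof}

\subsection{A one-dimensional instance}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By decreasing $\varepsilon$, we may assume that it is rational. Use Theorem~\ref{thm:cover} with $C=\lceil2/\varepsilon\rceil$. Take $d_0=1$, $d=d_1+1$ and $n=n(d)$, so that $s<\varepsilon d$. Let $\cY$ consist of $n-s$ copies of the scalar $1$, and put
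\[
\zeta=\frac1{n-\varepsilon d}-\frac1{n-s}>0.
\]
Apply Theorem~\ref{thm:transfer} with $\zeta/2$ in place of $\zeta$. For a positive instance, the optimum is at most $t=1/(n-s)+\zeta/2$, and $t<1/(n-\varepsilon d)$. For a negative instance, it is at least $1/(r+1)$, which is larger than $t\,(n-\varepsilon d)/(r+1)$.
\end{proof}

\subsection{A Gaussian instance}

We need two published estimates for matrices with independent standard Gaussian entries.

\begin{theorem}
\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item \textup{(\cite[Theorem II.13]{davidson})} For an $N\times k$ matrix with $N\ge k$ and for $u>0$, the smallest singular value is at least $\sqrt N-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$.
\item \textup{(\cite{szarek})} There are absolute constants $C_1,c_1>0$ such that, for a $k\times k$ matrix and $1\le j\le k/2$, the $j$-th smallest singular value is at most $C_1j/\sqrt k$ with probability at least $1-C_1e^{-c_1j^2}$.
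\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:E}]
Use Theorem~\ref{thm:cover} with $C=2$ and with $s$ large. Take $d_0=d_1=2s$, $d=2d_0$ and $n=n(d)$. If $c\le1/4$, then $r+1\le d_0/2$, and $n-s=3d_0/2+r$ lies between $3d_0/2$ and $2d_0$. Put
\[
j=\max\Big\{r+1,\ \big\lceil\sqrt{2d_0/c_1}\,\big\rceil\Big\},
\]
which is at most $d_0/2$ for large $s$.

Let $\mb Y$ be an $(n-s)\times d_0$ standard Gaussian matrix, with entries rounded to multiples of $d_0^{-2}$. It can be sampled in polynomial time, up to an arbitrarily small error probability. Rounding changes each singular value of each submatrix by at most $2/d_0$.

There are at most $4^{d_0}$ ways of choosing $d_0$ rows, and $4^{d_0}C_1e^{-2d_0}$ tends to $0$. By Theorem~\ref{thm:gauss}, there is an absolute constant $C_2$ such that the following properties both hold with probability tending to $1$:
\begin{itemize}
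\item the smallest singular value of $\mb Y$ is at least $\sqrt{d_0}/6$;
\item for every matrix $\mb\Gamma$ formed by $d_0$ distinct rows of $\mb Y$, the $j$-th smallest eigenvalue of $\mb\Gamma^\top\mb\Gamma$ is at most $C_2j^2/d_0$.
\end{itemize}

Assume that they do. A non-singular design on $\cY$ with $d_0+r$ runs contains $d_0$ distinct rows. Its information matrix is then $\mb\Gamma^\top\mb\Gamma$ plus a positive semi-definite matrix of rank at most $r<j$. By interlacing, its smallest eigenvalue is at most $C_2j^2/d_0$. Therefore
\[
f_E\big((\mb Y^\top\mb Y)^{-1}\big)\le\frac{36}{d_0},\qquad
\OPT_{f_E}(\cY,d_0+r)\ge\frac{d_0}{C_2j^2}.
\]
Apply Theorem~\ref{thm:transfer} with $\zeta=1/d_0$. The optimum is at most $37/d_0$ for a positive instance, and at least $d_0/(C_2j^2)$ for a negative one. Since $d=2d_0$ and $n\le3d_0$, the ratio of these bounds satisfies
\[
\frac{d_0^2}{37\,C_2j^2}>c\,\min\Big\{d,\ \frac{n^2}{(r+1)^2}\Big\}
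\]
for a small enough absolute constant $c$. An algorithm with the stated ratio would thus decide the problem of Theorem~\ref{thm:cover} in randomized polynomial time with bounded error.
\end{proof}

\section{The exchange algorithm}
\label{app:exchange}

For completeness, we recall why Theorem~\ref{thm:G} is matched by an algorithm. The argument is classical \cite{fedorov}; see also \cite{madan,bhaskara}.

\begin{prop}
For every $n\ge d$ and $0<\varepsilon<1$, one can find a design with
\[
f_G\le\frac{d+\varepsilon}{r+1}\le(1+\varepsilon)\,\frac n{r+1}\,\OPT_{f_G}(\cX,n)
\]
in time polynomial in the input size and $1/\varepsilon$.
\end{prop}
\begin{proof}
Start from a non-singular design. Replace one run by an experiment whenever this multiplies $\det\mb S$ by more than $1+\varepsilon/n$. The logarithm of a non-zero determinant is polynomially bounded in absolute value, so there are polynomially many replacements.

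At termination, fix $\mb x\in\cX$. Let $\tau$ be its variance and let $\tau_t$ be the variance of the $t$-th run. Replacing this run by $\mb x$ would multiply the determinant by
\[
(1+\tau)(1-\tau_t)+(\mb x^\top\mb S^{-1}\mb x_{k_t})^2\le1+\frac\varepsilon n.
\]
We sum over $t$, using $\sum_t\tau_t=d$ and $\sum_t(\mb x^\top\mb S^{-1}\mb x_{k_t})^2=\tau$. This gives $(1+\tau)r+\tau\le n+\varepsilon$, that is, $\tau\le(d+\varepsilon)/(r+1)$. Finally, the identity $\sum_t\tau_t=d$ holds for every non-singular design, so $\OPT_{f_G}(\cX,n)\ge d/n$.
\end{proof}

\end{document}
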